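# The Price of a Single Contact per Device in Differentially Private Strongly Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A battery-powered device can afford few exchanges with a federated learning server, and each exchange must protect its records. This paper determines the best worst-case training error when each of $M$ devices is contacted once. The order of contacts may be adaptive, and messages and computation are unlimited. The $n$ records of each device are protected against the server by $\rho$-zero-concentrated differential privacy. The task is regularized empirical risk minimization in $d$ dimensions, with convex Lipschitz losses and heterogeneous data. Let $\kappa$ and $h\ge\kappa$ be the condition numbers of a device and of a record, and let $\gamma=d/(n^2\rho)\le1$. If $M\gtrsim\kappa\log M$, $h\le n$ and $d\gtrsim\rho+\kappa\log(M+Mn^2\rho)$, then the normalized minimax optimality gap is
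$$\frac1M\Big(\gamma+\frac\kappa M+\min\Big\{\sqrt\gamma,\frac{\gamma h^2}M\Big\}\Big)$$
up to a factor $O(\log M)$. The last term comes from the joint effect of the privacy and resource limits, and it can exceed the other two by a power of $M$. A second contact per device removes it.

## 1 Introduction

Devices in the Internet of things (IoT) often hold sensitive data and run on small batteries. Federated learning keeps the data on the devices, but every exchange with the server consumes energy and reveals something about the records. A system designer therefore needs to know how much accuracy given energy and privacy budgets can buy.

Hu, Guo, Ratazzi and Gong [1] posed this as an optimization problem. Their algorithm, DP-PASGD, runs $K$ noisy gradient steps on each device and averages the models every $\tau$ steps. A device pays $c_1$ per exchange and $c_2$ per step. They choose $K$, $\tau$ and the noise to minimize the training loss, subject to a privacy budget and to $c_1K/\tau+c_2K\le C_{th}$.

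That optimization ranges over the settings of one algorithm, in which all devices speak together. The budget, however, is charged per device. For the same number of exchanges, a server can contact the devices in turn and let each benefit from all earlier replies. To learn how far the design of [1] can be improved, we optimize over all such protocols.

One might expect the optimal error to be the sum of a privacy term and a communication term. This is false. The following informal calculation, in the notation of the abstract, indicates why. While $B$ devices have yet to speak, the optimum can be uncertain by $B/M^2$ in squared distance. When these devices move the model, the gradients reported by the others become stale. Only the last $B$ devices can say how those gradients have changed, so the privacy noise in this correction is averaged over $B$ devices instead of $M$. Balancing $B/M^2$ against $\gamma/B$ gives $\sqrt\gamma/M$, whereas privacy alone costs $\gamma/M$.

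Our contributions are the following.

- We prove the lower bound displayed in the abstract, under the conditions stated there, for every private protocol with one contact per device (Theorem 1).
- We match it within a factor $O(\log M)$ by a protocol that evaluates two gradients on each device. With two contacts per device, we obtain the normalized gap $O(\gamma/M+\kappa\log M/M^2)$ for every $h$ (Theorem 2).
- If also $\gamma M\ge\kappa\log M$, two contacts are optimal up to a constant factor, and one contact loses a factor of order at least $\min\{\gamma^{-1/2},h^2/M\}$ (Corollary 1). By comparison, the worst-case gap of DP-PASGD after $R<d$ aggregations is at least $e^{-O(R)}$, however large $M$ is (Proposition 1).

Section 2 reviews earlier work and Section 3 collects the tools. Section 4 defines the model. Section 5 proves the lower bound, and Section 6 presents and analyzes the protocols. Section 7 draws the consequences for system design, and Section 8 concludes.

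## 2 Related Works

Lowy and Razaviyayn [2] studied record-level privacy against an untrusted server and identified the rate $\gamma/M$ for strongly convex empirical risk minimization with many rounds. Gao et al. [3] reduced the number of rounds needed for optimal population risk, and listed a private communication lower bound as an open problem. Auddy et al. [4] recently gave statistical lower bounds for multi-round protocols. These works count rounds, whereas we count contacts per device.

Protocols with one contact per device are called sequentially interactive in the literature on local privacy. Joseph et al. [5], [6] separated them from fully interactive protocols on pointer-following problems. Dagan and Feldman [7] separated non-interactive from interactive protocols for convex learning. We know of no published separation between one and two contacts for convex learning.

Without privacy, published analyses of one pass of stochastic gradient descent without replacement give errors of order $1/M$, up to logarithmic and conditioning factors [8], [9]. The finite-sum lower bounds of [10], [11] restrict the algorithm to gradient, proximal or similar oracles, so they do not cover arbitrary messages.

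Our proofs use several known ideas.

- The lower bound combines a table lookup, as in pointer chasing [12], with zero-sum Gaussian masks. Such masks are normally used to protect data [13]. Here they are part of the data.
- The protocol combines anchored gradient differences [14], the recursive averaging of ROOT-SGD [15], and noise scaled to the distance between query points [16].
- The second contact uses stored gradients as in SAGA [17].
- The analysis uses on-average stability [18] through an exchange of two positions, as in [9].

## 3 Background

Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

A mechanism is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) if, for every $\alpha>1$, its output laws on two datasets that differ in one record have Rényi divergence of order $\alpha$ at most $\alpha\rho$.

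**Lemma 1** (Bun and Steinke [19]). *Adding $\mathcal N(0,\sigma^2I)$ to a function of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. The zCDP parameters add under adaptive composition. On datasets that differ in at most $k$ records, the output laws of a $\rho$-zCDP mechanism have Kullback–Leibler divergence at most $k^2\rho$.*

By convexity of the divergence, if the possible values of a random dataset differ pairwise in at most $k$ records, its mutual information with the output is at most $k^2\rho$.

**Lemma 2** (Fano's inequality for lists). *Let $a$ be uniform on $[N]$, and let $S(Y)\subseteq[N]$ have size at most $s<N$. Then*
$$\Pr[a\in S(Y)]\le\frac{I(a;Y)+\log2}{\log(N/s)}.$$

## 4 Federated Learning with Per-Device Budgets

### 4.1 Learning Problem

Each of $M\ge2$ devices holds a dataset $\mathcal D_m$ of $n$ records. The objective is
$$\mathcal L(\theta)=\frac1M\sum_{m=1}^Mf_m(\theta)+\frac\lambda2\|\theta\|^2,\qquad f_m(\theta)=\frac1n\sum_{\mathsf z\in\mathcal D_m}l(\theta;\mathsf z).$$
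Its minimizer over $\mathbb R^d$ is $\theta^\star$. The loss $l$ is public, and each $l(\cdot;\mathsf z)$ is convex, $G$-Lipschitz and $H$-smooth. The data are *admissible* if each $f_m$ is $L$-smooth. We assume $\lambda\le L\le H$ and write
$$\kappa=L/\lambda,\qquad h=H/\lambda .$$

This is the objective of [1], with strong convexity supplied by a regularizer. That paper uses one smoothness constant, which is the case $h=\kappa$. We allow two because an average of many records can be much smoother than a single record.

The convergence theorem of [1] also assumes that every local gradient is unbiased for $\nabla\mathcal L$. We drop this assumption, and our lower bounds use heterogeneous data.

### 4.2 Resource Cost Model

In a *contact*, the server selects a device, sends it a message and receives a reply. The selection and the message may depend on the server's coins and on all earlier replies. The reply may depend on the device's data, its private coins and the messages it has received. Devices share no secret randomness and have no other channel. The server's *view* $\Pi$ consists of its coins and all replies, and the output $\hat\theta$ is a function of $\Pi$.

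A contact costs the device $c_1$, and one evaluation of $\nabla f_m$ costs $c_2$. The lower bounds hold even when $c_2=0$.

### 4.3 Privacy Loss Model

A protocol is *$\rho$-private* if, for every device and every behavior of the server, the sequence of the device's replies is $\rho$-zCDP in its dataset. This is the guarantee that [1] proves for DP-PASGD before converting it to an $(\epsilon,\delta)$ guarantee. We set
$$\gamma=\frac d{n^2\rho}.$$

### 4.4 Optimization Framework

Define
$$\mathcal E_R=\sup_l\ \inf_{\text{protocols}}\ \sup_{\text{admissible data}}\mathbb E\big[\mathcal L(\hat\theta)-\mathcal L(\theta^\star)\big],$$
where the infimum is over $\rho$-private protocols that contact each device at most $R$ times.

Measuring $\theta$ in units of $G/\lambda$ and losses in units of $G^2/\lambda$ reduces the problem to $G=\lambda=1$. All lemmas and proofs below use these units. In them, $\|\theta^\star\|\le1$ and $\mathcal L(\theta)-\mathcal L(\theta^\star)\ge\frac12\|\theta-\theta^\star\|^2$.

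## 5 Lower Bound for All Protocols

**Theorem 1** (Lower bound). *Let $\gamma\le1$ and $\rho\le d/4$. For every $R$,*
$$\mathcal E_R\ge\frac{G^2}{\lambda M}\cdot\frac\gamma{64}.\tag{1}$$
*If also $M\ge16\kappa$, $h\le n$ and $d\ge C\kappa\log(M+Mn^2\rho)$, then*
$$\mathcal E_1\ge c\,\frac{G^2}{\lambda M}\Big(\gamma+\frac\kappa M+\min\Big\{\sqrt\gamma,\frac{\gamma h^2}M\Big\}\Big).\tag{2}$$

The rate in (1) is the known cost of privacy, and we include a short proof for our model. The other two terms of (2) come from one construction.

**Lemma 3.** *Let $B,J,k,p$ be positive integers with $B<M$, $J\le\min\{M,16\kappa\}$, $k\le n$ and $(J+1)p\le d$. Let $p\ge C_1\log(M+Mn^2\rho)$ for a large absolute constant $C_1$, and put $r=\sqrt B/(128M)$. Suppose that*

*(a) $k/n\ge\max\{J/(16h),\sqrt J\,r\}$, and*

*(b) $Bk^2\rho\le p/320$ or $J\ge16B$.*

*Then $\mathcal E_1\ge cB/M^2$.*

*Proof.* The minimizer will encode one entry from each of $J$ large tables. The index of these entries is split among the devices, so that it stays uncertain until the last $B$ contacts.

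**Step 1: the loss.** Let $N=\lfloor e^{p/16}\rfloor$. Hoeffding's inequality and a union bound over pairs of random sign vectors give unit vectors $\phi_1,\dots,\phi_N\in\mathbb R^p$ with $|\langle\phi_i,\phi_{i'}\rangle|\le\frac12$ for $i\ne i'$. For large $C_1$,
$$\log N\ge\max\{p/20,20\},\qquad\sqrt N\ge Mn^2\rho,\qquad Me^{-p/2}\le\tfrac14.\tag{3}$$
For a table $\mathsf T:[N]\to[N]$, define the closed convex set
$$\mathcal K_{\mathsf T}=\{(x,z)\in\mathbb R^{2p}:\langle\phi_i,x\rangle-\langle\phi_{\mathsf T(i)},z\rangle\le r/2\text{ for all }i\}.$$
Let $\psi_{\mathsf T}$ be the Moreau envelope of $r\operatorname{dist}(\cdot,\mathcal K_{\mathsf T})$ with parameter 1. It is convex, $r$-Lipschitz and 1-smooth. It equals $\frac12\operatorname{dist}^2(\cdot,\mathcal K_{\mathsf T})$ wherever the distance is at most $r$.

Write $\theta=(x,z_1,\dots,z_J)$ with blocks in $\mathbb R^p$. Any remaining coordinates appear only in the regularizer and are ignored. A *plain record* is a vector $b$ with $\|b\|\le\frac12$, and its loss is $-\langle b,x\rangle$. A *table record* is a triple $(b,j,\mathsf T)$, and its loss is
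$$-\langle b,x\rangle+\frac n{16k}\,\psi_{\mathsf T}(x,\sqrt J\,z_j).$$
By (a), all these losses are 1-Lipschitz and $h$-smooth.

**Step 2: the data.** Draw the following independently:

- a uniform key $a\in[N]$ and uniform tables $\mathsf T_1,\dots,\mathsf T_J$;
- vectors $\eta_1,\dots,\eta_M\sim\mathcal N(0,I_p/(64p))$, whose average we call $\bar\eta$;
- types $j_1,\dots,j_M$, a uniformly random arrangement of $\lfloor M/J\rfloor$ copies of each of $1,\dots,J$, padded with zeros.

The *share* of device $m$ is $b_m=r\phi_a+\eta_m-\bar\eta$. All its records carry the projection of $b_m$ onto the ball of radius $\frac12$. If $j_m\ne0$, then $k$ of them are table records with type $j_m$ and table $\mathsf T_{j_m}$. All other records are plain. Each $f_m$ is $(J/16)$-smooth, so the data are admissible.

Gaussian concentration gives $\Pr[\|\eta_m-\bar\eta\|>\frac14]\le e^{-p/2}$. By (3), with probability at least $\frac34$ the projection changes no share.

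**Step 3: the minimizer.** On that event the shares average to $r\phi_a$. Put $\varepsilon=J\lfloor M/J\rfloor/(16M)\ge\frac1{32}$. Up to an additive constant,
$$\mathcal L(\theta)=\frac1J\sum_{j=1}^J\Big[\tfrac12\big\|(x,\sqrt Jz_j)-(r\phi_a,0)\big\|^2+\varepsilon\,\psi_{\mathsf T_j}(x,\sqrt Jz_j)\Big].$$

The projection of $(r\phi_a,0)$ onto the half-space with index $a$ is $(\frac{3r}4\phi_a,\frac r4\phi_{\mathsf T_j(a)})$. At this point the left side of every other constraint is at most $\frac{3r}8+\frac r8=\frac r2$. The point is therefore also the projection onto $\mathcal K_{\mathsf T_j}$.

The $j$-th bracket is minimized by moving a fraction $\varepsilon/(1+\varepsilon)$ of the way from $(r\phi_a,0)$ to this projection. The resulting $x$ does not depend on $j$, so all brackets are minimized together, and
$$z_j^\star=r'\phi_{\mathsf T_j(a)},\qquad r'=\frac{\varepsilon}{1+\varepsilon}\cdot\frac r{4\sqrt J}\ge\frac r{132\sqrt J}.$$
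Let $\hat\imath_j$ maximize $\langle\phi_i,\hat z_j\rangle$ over $i$. If $\|\hat z_j-z_j^\star\|<r'/4$, then $\hat\imath_j=\mathsf T_j(a)$. We will show that for each $j$,
$$\Pr[\hat\imath_j=\mathsf T_j(a)]\le\tfrac12.\tag{4}$$
Then $\|\hat z_j-z_j^\star\|\ge r'/4$ with probability at least $\frac14$. Summing over $j$ gives an expected gap of at least $cr^2$, which proves the lemma.

**Step 4: the order of contacts.** We may assume that every device is contacted exactly once. Let $X_t$ be the pair (share, type) of the device contacted at time $t$, and let $X=(X_1,\dots,X_M)$.

Condition on the key, the tables and all coins. The pairs $(b_m,j_m)$ are exchangeable, and each selection depends only on the pairs of the devices already contacted. By induction on $t$, the sequence $X$ has the same conditional law as $((b_m,j_m))_{m\le M}$. In particular, $(a,X)$ is independent of the tables and the coins.

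Fix $j$ and condition throughout on the tables other than $\mathsf T_j$. Let $X^e$ and $\Pi^e$ be the pairs and the view after the first $M-B$ contacts, and put $\mathcal G=(X^e,\Pi^e)$. The view $\Pi^e$ is a function of $X^e$, the tables and the coins. Hence
$$(a,X)\text{ is independent of }(\mathsf T_j,\Pi^e)\text{ given }X^e.\tag{5}$$

**Step 5: the early contacts leave the key uncertain.** Given $a$, the first $M-B$ shares are jointly Gaussian with mean $\mathbf 1\otimes r\phi_a$ and covariance $\frac1{64p}(I-\frac1M\mathbf 1\mathbf 1^{\mathsf T})\otimes I_p$. The matrix in parentheses has eigenvalue $B/M$ on $\mathbf 1\in\mathbb R^{M-B}$. Comparing with the centered Gaussian of the same covariance, and using (5), gives
$$I(a;\mathcal G)=I(a;X^e)\le\frac{64p\,(M-B)r^2}{2B/M}\le\frac p{512}.\tag{6}$$

**Step 6: the early contacts reveal little about $\mathsf T_j(a)$.** Changing $\mathsf T_j$ changes at most $k$ records of any device. Lemma 1 and the chain rule give
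$$I(\mathsf T_j;\mathcal G)=I(\mathsf T_j;\Pi^e\mid X^e)\le Mk^2\rho\le\sqrt N.$$
Let $\delta_i\in[0,\log N]$ be $\log N$ minus the entropy of the posterior law of $\mathsf T_j(i)$ given $\mathcal G$. Subadditivity of entropy yields $\mathbb E\sum_i\delta_i\le\sqrt N$.

Let $S$ contain the $\lfloor\sqrt N\rfloor$ indices with the largest $\delta_i$. Every $i\notin S$ has $\delta_i\le N^{-1/2}\sum_{i'}\delta_{i'}$. By (5), Lemma 2 and (6),
$$I(\mathsf T_j(a);a,X,\Pi^e)=\mathbb E\,\delta_a\le\Pr[a\in S]\log N+1\le\frac p{256}+3.\tag{7}$$

**Step 7: the late contacts also reveal little.** Condition on $(a,X,\Pi^e)$. Given the preceding replies, each of the last $B$ replies carries at most $k^2\rho$ nats about $\mathsf T_j$. It carries none unless its sender has type $j$. The probability that some late device has type $j$ is at most $B/J$, and $\mathsf T_j(a)$ has entropy at most $\log N$. By (b) and (3),
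$$I(\mathsf T_j(a);\Pi\mid a,X,\Pi^e)\le\min\Big\{Bk^2\rho,\frac BJ\log N\Big\}\le\frac{\log N}{16}.$$
Adding (7) and using (3) gives $I(\mathsf T_j(a);\Pi)+\log2\le\frac12\log N$. Lemma 2 with $s=1$ now gives (4). ∎

*Proof of Theorem 1.* For (1), let $k=\lfloor\sqrt{d/(4\rho)}\rfloor$, which lies in $[1,n]$. Draw independent uniform vectors $u_m\in\{\pm1\}^d$. Give device $m$ exactly $k$ records with loss $-\langle u_m,\theta\rangle/\sqrt d$, and give its other records zero loss. Then $\theta^\star=\frac k{nM\sqrt d}\sum_mu_m$.

The likelihood of a view factors over the devices, so the $u_m$ remain independent given $\Pi$, as in [20]. Pinsker's inequality and Lemma 1 give
$$\mathbb E\|\mathbb E[u_m\mid\Pi]\|^2\le2I(u_m;\Pi)\le2k^2\rho\le d/2.$$
The expected posterior variance of $\theta^\star$ is therefore at least $k^2/(2n^2M)\ge\gamma/(32M)$. This proves (1).

For the second term of (2), apply Lemma 3 with $B=\lfloor\kappa\rfloor$, $J=16B$, $k=n$ and $p=\lceil C_1\log(M+Mn^2\rho)\rceil$. It gives $\mathcal E_1\ge c\kappa/M^2$.

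For the third term, let $B=\lfloor\min\{\sqrt\gamma M,\gamma h^2\}/4000\rfloor$. If $B=0$, the third term is at most a constant times the second. Otherwise take $J=1$, $p=\lfloor d/2\rfloor$ and $k=\lceil n\max\{r,1/h\}\rceil$. Then $k\le n$ and (a) holds. Since $h\le n$, we have $k\le2n\max\{r,1/h\}$, and so
$$Bk^2\rho\le4n^2\rho\max\{B^2/M^2,B/h^2\}\le d/1000\le p/320.$$
Lemma 3 gives the third term. The largest of the three bounds is at least a third of their sum. ∎

## 6 Matching Protocols and Their Convergence Analysis

**Theorem 2** (Upper bound). *Let $\gamma\le1$ and $M\ge C\kappa\log M$. Then*
$$\mathcal E_1\le C\frac{G^2}{\lambda M}\Big(\gamma+\frac{\kappa\log M}M+\min\Big\{\sqrt\gamma,\frac{\gamma h^2\log M}M\Big\}\Big),\tag{8}$$
$$\mathcal E_2\le C\frac{G^2}{\lambda M}\Big(\gamma+\frac{\kappa\log M}M\Big).\tag{9}$$
*In the protocols attaining these bounds, a device evaluates at most two gradients and uploads at most two vectors per contact.*

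### 6.1 One Pass over the Devices

Let $g_m(\theta)=\nabla f_m(\theta)+\theta-o_m$, where the public offsets $o_m$ sum to zero. The offsets are zero unless stated otherwise. A pass uses one of two noise rules, each with its own constants.

| Rule | Noise scale $a(\theta,\theta')$ | $\Lambda$ | $\Gamma$ |
|---|---|---|---|
| Smooth | $h\lVert\theta-\theta'\rVert$ | $2\kappa+8\gamma h^2$ | $0$ |
| Lipschitz | $2$ | $2\kappa$ | $16\gamma$ |

Put $B_0=\lceil2\cdot10^5\Lambda\rceil$, and suppose that $12B_0\log M\le M$. Choose an integer $B\in[B_0,M/2]$ and let $T=M-B$. Define
$$W_0=1,\quad w_t=\min\Big\{1,\frac{W_t}{B_0}\Big\},\quad W_{t+1}=W_t+w_t,\quad\beta_t=12\Big(\frac{w_t}{W_t}+\frac1{M-t}\Big).$$
Define distributions on time indices by $\mu_0=\delta_0$ and $\mu_{t+1}=(1-\beta_t)\mu_t+\beta_t\delta_t$, where $\delta_t$ is the point mass at $t$.

The server draws a uniform ordering $\pi_0,\dots,\pi_{M-1}$ of the devices and independent indices $i_t\sim\mu_t$. It starts from $\theta_0=v_0=0$. At each time $t<T$ it sends $\theta_t$ and $\theta_{i_t}$ to device $m=\pi_t$. The device draws fresh vectors $b_t,\tilde b_t\sim\mathcal N(0,\frac4{n^2\rho}I)$ and replies with
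$$y_t=g_m(\theta_{i_t})+b_t,\qquad u_t=g_m(\theta_t)-g_m(\theta_{i_t})+a(\theta_t,\theta_{i_t})\,\tilde b_t.$$
The server updates
$$\theta_{t+1}=\theta_t-\beta_t(v_t+u_t),\qquad v_{t+1}=v_t+\frac{w_t}{W_{t+1}}(y_t-v_t)+\beta_tu_t,\tag{10}$$
and finally outputs $\hat\theta=\theta_{i_T}$.

The two parts of a reply have sensitivities at most $2/n$ and $2a(\theta_t,\theta_{i_t})/n$. Each is $\rho/2$-zCDP by Lemma 1, so the pass is $\rho$-private.

Let $t_0$ be the first time at which $W_t\ge B_0$. Before $t_0$, the weight $W_t$ grows by a factor $1+1/B_0$ per step, so $t_0\le3B_0\log M\le M/4$. For $t<T$ the definitions give
$$\beta_t\le\frac{24}{B_0},\qquad W_{t+1}^2\le\Big(1+\frac{\beta_t}4\Big)W_t^2,\qquad\beta_{t+1}\le\Big(1+\frac{\beta_t}6\Big)\beta_t.\tag{11}$$
For $t\le M/2$ we have $\beta_t\le36w_t/W_t$. For $t\ge M/2$ we have $w_t=1$, $M/4\le W_t\le M$ and $\beta_t\le36/(M-t)$.

### 6.2 Comparison of Two Trajectories

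The iterates depend on which devices remain, so a new device is not an unbiased sample of the network. We therefore measure gradient errors against the remaining devices, and return to the whole network at the end by a stability argument. Both steps compare the run with a primed reference sequence from some time $s$ onward.

**Case A (the optimum).** Take $s=0$, $\theta'_t=\theta^\star$ and $v'_t=y'_t=u'_t=0$. Let $\mathcal F_t$ be generated by the first $t$ contacts, including their indices and noise. Let $U_t=\{\pi_t,\dots,\pi_{M-1}\}$.

**Case B (an exchanged run).** Fix $j<T$ and take $s=j+1$. The reference is the run with $\pi_j$ and $\pi_{M-1}$ exchanged, using the same indices and Gaussian vectors. Here $\mathcal F_t$ also contains $\pi_{M-1}$, and $U_t=\{\pi_t,\dots,\pi_{M-2}\}$.

In both cases the reference obeys (10). For $s\le t\le T$, given $\mathcal F_t$, the device $m=\pi_t$ is uniform on $U_t$ and independent of $i_t$. Write $\mathbb E_t$ for expectation given $\mathcal F_t$, and put
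$$\Delta_m^i=g_m(\theta_i)-g_m(\theta'_i),\qquad q_m^i=\langle\Delta_m^i,\theta_i-\theta'_i\rangle.$$
Strong convexity and cocoercivity give
$$\|\theta_i-\theta'_i\|^2\le q_m^i,\qquad\|\Delta_m^i\|^2\le2\kappa\,q_m^i.\tag{12}$$
The replies satisfy
$$y_t-y'_t=\Delta_m^{i_t}+\chi_t,\qquad u_t-u'_t=\Delta_m^t-\Delta_m^{i_t}+\nu_t.$$
Here $\chi_t=g_m(\theta^\star)+b_t$ in Case A and $\chi_t=0$ in Case B. The vector $\nu_t$ is a multiple of $\tilde b_t$ and is centered given $\mathcal F_t$, $m$ and $i_t$. Define
$$X_t=\mathbb E\|\theta_t-\theta'_t\|^2,\qquad Q_t=\mathbb E\,q_{\pi_t}^t,\qquad A_t=\mathbb E\,q_{\pi_t}^{i_t},$$
$$\sigma_t^2=\mathbb E\big[\|\Delta_{\pi_t}^t\|^2+\|\Delta_{\pi_t}^{i_t}\|^2+\|\nu_t\|^2\big].$$

Under the smooth rule, the triangle inequality and (12) give $\mathbb E\|\nu_t\|^2\le8\gamma h^2(Q_t+A_t)$. Under the Lipschitz rule, $\mathbb E\|\nu_t\|^2$ equals $16\gamma$ in Case A and $0$ in Case B. Thus
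$$\sigma_t^2\le\Lambda(Q_t+A_t)+\Gamma,\tag{13}$$
where $\Gamma$ is read as $0$ in Case B.

Finally, let $e_t=v_t-v'_t-\mathbb E_t\Delta_{\pi_t}^{i_t}$ and $\Xi_t=\sum_{l=s}^{t-1}w_l\chi_l$, and set
$$Z_t=\mathbb E\|\Xi_t\|^2,\qquad V_t=\mathbb E\|W_te_t-\Xi_t\|^2,\qquad S_t=W_t^2\beta_t^2\sigma_t^2,$$
$$Y_t=W_t^2(X_t+A_t/2),\qquad\Psi_t=V_t+24\Lambda\beta_tY_t.$$

**Lemma 4.** *In both cases, for $s\le t<T$,*
$$Y_{t+1}+\tfrac14W_t^2\beta_t(Q_t+A_t)\le(1-\beta_t/4)Y_t+10\beta_t(V_t+Z_t)+5S_t.\tag{14}$$
*Moreover,*
$$\max_{s\le t\le T}\Psi_t+\sum_{t=s}^{T-1}\frac{S_t}{w_t}\le C\Big[\frac{\Psi_s}{w_s}+\sum_{t=s}^{T-1}\frac{\beta_t^2}{w_t}(\Lambda Z_t+\Gamma W_t^2)\Big].\tag{15}$$

*Proof.* Write $\beta=\beta_t$, $m=\pi_t$, and $[x]=x-\mathbb E_tx$.

**The gradient estimate.** Let $\hat\Delta_m=\sum_i\mu_{t+1}(i)\Delta_m^i$. For each fixed device this vector is $\mathcal F_t$-measurable. Its average over $U_t$ is $\mathbb E_t\Delta_m^{i_t}+\beta\,\mathbb E_t(u_t-u'_t)$. Its average over $U_{t+1}$ is $\mathbb E_{t+1}\Delta_{\pi_{t+1}}^{i_{t+1}}$, and equals the former average minus $[\hat\Delta_m]/(|U_t|-1)$. Substituting in (10) gives
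$$W_{t+1}e_{t+1}=W_te_t+w_t\chi_t+\omega_t,$$
$$\omega_t=w_t[\Delta_m^{i_t}]+W_{t+1}\beta\,[u_t-u'_t]+\frac{W_{t+1}}{|U_t|-1}[\hat\Delta_m].$$

The three bracketed vectors are conditionally centered. Their $L^2$ norms are at most $\sigma_t$, $\sqrt2\sigma_t$ and $\sigma_t$, the last by Jensen's inequality. We also have $w_t\le W_t\beta/12$, $W_{t+1}\le1.05W_t$ and $1/(|U_t|-1)\le\beta/6$. Hence $\mathbb E\|\omega_t\|^2\le4S_t$, and
$$V_{t+1}\le V_t+4S_t.\tag{16}$$

**The iterates.** We have $v_t-v'_t+u_t-u'_t=e_t+\mathbb E_t\Delta_m^t+[u_t-u'_t]$. Expanding the square in (10) and applying Young's inequality gives
$$X_{t+1}\le X_t-2\beta Q_t+\tfrac\beta2X_t+4\beta\,\mathbb E\|e_t\|^2+4\beta^2\sigma_t^2.$$
Removing a uniform element from $U_t$ preserves averages in expectation, so $A_{t+1}=(1-\beta)A_t+\beta Q_t$. Using $X_t\le Q_t$, we obtain
$$X_{t+1}+\tfrac12A_{t+1}+\tfrac\beta4(Q_t+A_t)\le\big(1-\tfrac\beta2\big)\big(X_t+\tfrac12A_t\big)+4\beta\,\mathbb E\|e_t\|^2+4\beta^2\sigma_t^2.$$
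Multiply by $W_{t+1}^2$, and use (11) and $W_t^2\,\mathbb E\|e_t\|^2\le2(V_t+Z_t)$. This proves (14).

**The potential.** Multiply (14) by $24\Lambda\beta(1+\beta/6)$ and add (16). By (11), (13) and $140\Lambda\beta\le1$,
$$\Psi_{t+1}+S_t\le(1+280\Lambda\beta^2)\Psi_t+280\Lambda\beta^2Z_t+6\Gamma W_t^2\beta^2.\tag{17}$$

For $t<t_0$, the factor multiplying $\Psi_t$ is at most $1+1/B_0=W_{t+1}/W_t$, and we replace it by this value. The factors with $t\ge t_0$ have product at most $C$, because $\sum_{t_0\le t<T}\beta_t^2\le C/B_0$. The product $P_t$ of all factors from time $t$ to time $T-1$ therefore lies in $[1/w_t,C/w_t]$. Multiply (17) by $P_{t+1}$, telescope, and use $w_t\le w_{t+1}\le2w_t$. This proves (15). ∎

### 6.3 Error of One Pass

Put $\xi_m=g_m(\theta^\star)$, so that $\sum_m\xi_m=0$. Define
$$\zeta^2=\frac1M\sum_m\|\xi_m\|^2,\qquad D=\Lambda+\Lambda\zeta^2\log M+\gamma M+\Gamma M^2/B.$$

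**Lemma 5.** *In Case A, $\sum_{t<T}S_t/w_t\le CD$. Both $A_T$ and $\mathbb E[\mathcal L(\hat\theta)-\mathcal L(\theta^\star)]$ are at most $C(\zeta^2B+D)/M^2$.*

*Proof.* **The sum.** For deterministic weights $c_0,\dots,c_{M-1}$, sampling without replacement gives
$$\mathbb E\Big\|\sum_lc_l\xi_{\pi_l}\Big\|^2=\frac{M\zeta^2}{M-1}\min_{c'}\sum_l(c_l-c')^2.$$
Take $c_l=w_l$ for $l<t$ and $c_l=0$ otherwise. Using $c'=0$ and $c'=1$, and adding the Gaussian part of $\Xi_t$, we get
$$Z_t\le C\zeta^2\min\{W_t,\,t_0+M-t\}+C\gamma W_t.\tag{18}$$

We now bound the right side of (15).

- Since $\|\nabla\mathcal L(0)\|\le1$ and $\|\theta^\star\|\le1$, we have $\Psi_0/w_0\le2B_0$.
- For $t\le M/2$, the summand is at most $C\Lambda(\zeta^2+\gamma)w_t/W_t+C\Gamma$. Also $\sum_tw_t/W_t\le2\log M$.
- For $t>M/2$, the summand is at most $C(M-t)^{-2}\big(\Lambda\zeta^2(t_0+M-t)+\Lambda\gamma M+\Gamma M^2\big)$.

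Sum these bounds, using $\sum_{t<T}(M-t)^{-2}\le1/B$, $t_0\le3B\log M$, $\Lambda\le B$ and $\Lambda\log M\le M$. The result is $\max_t\Psi_t+\sum_tS_t/w_t\le CD$.

**The remaining devices.** By (14), (18) and $V_t\le CD$, there is an absolute constant $C_2\ge1$ such that
$$Y_{t+1}\le(1-\beta_t/4)Y_t+C_2\beta_t\big(\zeta^2(M-t)+D\big)+5S_t.$$
Since $\beta_t(M-t)\ge12$ and $Y_0\le\frac32$, induction gives
$$Y_t\le6C_2\big(\zeta^2(M-t)+D\big)+5\sum_{l<t}S_l.$$
Hence $A_T\le2Y_T/W_T^2\le C(\zeta^2B+D)/M^2$.

**Stability.** Fix $j<T$. Mark the quantities of Case B with a superscript $(j)$, and keep unmarked symbols for Case A. The two runs have the same iterates through time $j$. At that time their noise is the same, and each contacts a device that is uniform among those remaining. Therefore
$$\mathbb E\|y_j-y'_j\|^2\le8(\zeta^2+\sigma_j^2),\qquad\mathbb E\|u_j-u'_j\|^2\le8\sigma_j^2.$$

The distribution $\mu_{j+1}$ is supported on times at which the runs agree. Thus $A^{(j)}_{j+1}=0$ and $e^{(j)}_{j+1}=v_{j+1}-v'_{j+1}$. By (10), $\Psi^{(j)}_{j+1}\le C(w_j^2\zeta^2+S_j)$.

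In Case B the sum on the right of (15) vanishes, so $\Psi_T^{(j)}\le C(\zeta^2+S_j/w_j)$. Since $\beta_T\ge12/B$, the output $\hat\theta^{(j)}$ of the exchanged run satisfies
$$\mathbb E\|\hat\theta-\hat\theta^{(j)}\|^2\le A_T^{(j)}\le\frac{CB}{\Lambda M^2}\Big(\zeta^2+\frac{S_j}{w_j}\Big).\tag{19}$$

**The whole network.** Let $\mathcal R_m(\theta)$ be the Bregman divergence of $f_m+\frac12\|\cdot\|^2$ at $\theta$, with base point $\theta^\star$. The average of the $\mathcal R_m$ is $\mathcal L-\mathcal L(\theta^\star)$, and convexity gives $\mathcal R_m(\theta_i)\le q_m^i$. Each $\mathcal R_m$ is nonnegative and $2\kappa$-smooth, so $\|\nabla\mathcal R_m\|^2\le4\kappa\mathcal R_m$ and
$$\mathcal R_m(\theta)\le2\mathcal R_m(\theta')+2\kappa\|\theta-\theta'\|^2.$$

For $j\ge T$ we have $\mathbb E\,\mathcal R_{\pi_j}(\hat\theta)\le A_T$. For $j<T$, device $\pi_j$ is last in the exchanged ordering, which is again uniform. Hence $\mathbb E\,\mathcal R_{\pi_j}(\hat\theta^{(j)})\le A_T$. Averaging over $j$, and using (19) and $\kappa\le\Lambda$, gives
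$$\mathbb E[\mathcal L(\hat\theta)-\mathcal L(\theta^\star)]\le2A_T+\frac{CB}{M^2}\Big(\zeta^2+\frac DM\Big)\le\frac{C(\zeta^2B+D)}{M^2}.\qquad∎$$

### 6.4 Proof of Theorem 2

**One contact.** With zero offsets, $\zeta^2$ is the variance of the vectors $\nabla f_m(\theta^\star)$, so $\zeta^2\le1$. Use the Lipschitz rule with $B=\max\{B_0,\lfloor\sqrt\gamma M/2\rfloor\}$. Lemma 5 bounds the gap by
$$C\Big(\frac{\kappa\log M}{M^2}+\frac{\sqrt\gamma}M\Big).$$
If the smooth rule satisfies $12B_0\log M\le M$, using it with $B=B_0$ bounds the gap by
$$C\Big(\frac{(\kappa+\gamma h^2)\log M}{M^2}+\frac\gamma M\Big).$$
If it does not, then $\gamma h^2\log M/M\ge c\ge c\sqrt\gamma$, and the first bound suffices. This proves (8).

**Two contacts.** Spend $\rho/2$ on each contact, which doubles $\gamma$. Use the Lipschitz rule and $B=\lfloor M/2\rfloor$ throughout. Run one pass with zero offsets, and form an estimate $\hat\xi_m$ of each $\xi_m$ as follows.

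- For $t<t_0$, put $\hat\xi_{\pi_t}=0$. The total expected squared error is at most $t_0\le C\kappa\log M$.
- For $t_0\le t<T$, put $\hat\xi_{\pi_t}=y_t$. Here $\sigma_t^2\le S_t$, so Lemma 5 bounds the total by $C(\kappa\log M+\gamma M)$.
- Ask each of the $B$ uncontacted devices for $g_m(\hat\theta)$, with noise distributed as $b_t$. By (12) and $A_T\le C/M$, the total is at most $B(2\kappa A_T+C\gamma)\le C(\kappa+\gamma M)$.

Every device has now been contacted once. Run a second pass with fresh randomness and offsets $o_m=\hat\xi_m-\frac1M\sum_{m'}\hat\xi_{m'}$. Centering does not increase a mean square, so the value of $\zeta^2$ for this pass satisfies
$$\mathbb E\zeta^2\le C(\gamma+\kappa\log M/M).$$
Conditionally on the first pass, Lemma 5 bounds the gap by $C(\kappa+\zeta^2M+\gamma M)/M^2$. Taking expectations proves (9). ∎

## 7 Consequences for Accuracy, Privacy and Cost

### 7.1 Optimal Design in a Large Network

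Comparing the two theorems gives the following.

**Corollary 1.** *Assume all hypotheses of Theorems 1 and 2, and let $\gamma M\ge\kappa\log M$. In units of $G^2/(\lambda M)$:*

1. *$\mathcal E_R=\Theta(\gamma)$ for every $R\ge2$.*
2. *$\mathcal E_1=\Theta(\gamma)$ if $h^2\le M/\log M$.*
3. *$\mathcal E_1=\Theta(\sqrt\gamma)$ if $h^2\ge M/\sqrt\gamma$.*

*In all cases, $\mathcal E_1/\mathcal E_2\ge c\min\{\gamma^{-1/2},h^2/M\}$.*

In this regime, a budget of $C_{th}=2c_1+4c_2$ attains the same order of error as any larger budget. If $c_1+2c_2\le C_{th}<2c_1$, the best possible error is the right side of (2), up to a factor $O(\log M)$. No amount of local computation brings it below (2).

The two theorems also give polynomial separations. Take $G=\lambda=\rho=1$ and $n=M$, and let $M$ grow. The second row uses a single smoothness constant, as in [1].

| $\kappa$ | $h$ | $d$ | $\mathcal E_1$ | $\mathcal E_2$ |
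|---|---|---|---|---|
| $1$ | $M$ | $M$ | $\Theta(M^{-3/2})$ | $O(M^{-2}\log M)$ |
| $M^{3/5}$ | $M^{3/5}$ | $\lceil M^{8/5}\rceil$ | $\Theta(M^{-6/5})$ | $O(M^{-7/5}\log M)$ |

### 7.2 Comparison with DP-PASGD

The next bound applies the chain argument of Arjevani and Shamir [21].

**Proposition 1.** *Let $M$ be even and $R<d$. Fix the initial point, step size, period and noise levels of DP-PASGD. Let its output be a fixed linear combination of the global models from the first $R$ aggregations. For some loss and some admissible data, its expected gap is at least $\frac12\,64^{-(R+1)}G^2/\lambda$.*

*Proof.* Let $s_j=2\sum_{i=j+1}^{R+1}8^{-i}\le\frac27\,8^{-j}$. For $1\le j\le R$, let $\varphi_j$ be the even Huber function with curvature $\frac12$ and maximal slope $s_j$. All records within a device are identical. Half the devices have loss
$$\mp s_0\theta_1+\sum_{j\text{ even}}\varphi_j(\theta_j-\theta_{j+1}),$$
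and the others have loss $\sum_{j\text{ odd}}\varphi_j(\theta_j-\theta_{j+1})$. Here subscripts on $\theta$ denote coordinates. These losses are convex, 1-Lipschitz and 1-smooth.

At the point with $\theta_j=\pm8^{-j}$ for $j\le R+1$ and zeros elsewhere, each $\varphi_j$ has slope $\pm s_j$. Since $s_{j-1}-s_j=2\cdot8^{-j}$, this point is $\theta^\star$.

Run the algorithm for both signs with the same noise. After one aggregation, the models differ only in coordinate 1. Local steps couple only disjoint adjacent pairs of coordinates, so each further aggregation extends the difference by at most one coordinate. Coordinate $R+1$ of the output is therefore the same for both signs. For one of them, its mean squared error is at least $64^{-(R+1)}$. ∎

Thus, in dimension $d\ge C\log(M/\gamma)$, DP-PASGD needs $\Omega(\log(M/\gamma))$ contacts per device to reach the error that two contacts attain in Corollary 1. The analysis in [1] concerns the best iterate, which the server cannot identify without further private communication.

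## 8 Conclusion

Under the conditions of Theorems 1 and 2, we have determined the minimax error of private strongly convex federated learning with one contact per device, up to a factor $O(\log M)$. The error contains a term caused jointly by the privacy and contact limits, and a second contact removes that term.

The results concern the training objective of a fixed set of devices. They measure energy and not latency, since our protocols contact the devices one at a time. The constants are large, and the hard losses are not generalized linear models. It remains open whether the lower bound holds for logistic regression, or for $(\epsilon,\delta)$-private protocols that do not satisfy zCDP. We also have not determined $\mathcal E_2$ when $\gamma\ll\kappa/M$.
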